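# Copy All but One, Average the Rest: Optimal Under-Parameterized Networks and a Sharp Threshold for Feature Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how a narrow two-layer network best approximates a wider one. The teacher has $k$ orthonormal erf neurons, the student has $n<k$ neurons, and the input is Gaussian. Şimşek, Bendjeddou, Gerstner and Brea (2023) conjectured that, when $n/k$ is below some constant, the globally optimal student copies $n-1$ teacher neurons and uses its last neuron to average all the others. This was known only for $n=1$. We prove it for all $n\le k/3$, even when the student competes with arbitrary functions of $n$ linear features. We then locate the boundary of this regime to within a bounded number of neurons. With
$$\gamma_*=\frac{2\sqrt3-3}{2\sqrt3+\pi-6}=0.7662\ldots,$$
the copy-average network is exactly optimal for $n\le\gamma_*k-O(1)$ and suboptimal for $n\ge\gamma_*k+O(1)$. Above the threshold, every neuron of an optimal student approximately copies one feature and carries an equal share of the missing ones. We also obtain the optimal approximation error at every width, up to an additive $O(1/k)$.

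## 1 Introduction

A network often has fewer neurons than its target has features, for example when a large model is distilled into a small one. It must then drop some features or make them share neurons. Classical approximation theory bounds the resulting error (Barron, 1993), but it does not say which features are kept or what happens to the rest. Answering this means solving a non-convex problem globally, far from zero loss.

Li, Pan, Lyu and Li (2025) identified one way in which features come to share neurons, which they call *feature averaging*. They expand the weights along orthogonal features and show that gradient descent balances the coefficients, so that each neuron follows an average. An average of $k$ orthonormal features has overlap only $1/k$ with each of them, yet overlap $1$ with their sum. In their classification problem, this gap produces adversarial examples.

In this paper, we settle a question about approximation in which balanced coefficients and the same gap also appear. Consider the teacher $\sum_{j\le k}\operatorname{erf}(x_j/\sqrt2)$. Şimşek et al. (2023) showed that a student which copies $n-1$ teacher neurons and averages the others is a critical point of the squared loss. They conjectured that it is the global optimum whenever $n<\gamma_0k$, for some constant $\gamma_0>0$.

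The gap explains why an average is worth having. The linear parts of all the missing features add up to one linear function, and their average reproduces it while barely affecting the nonlinear parts. The student can pay for this average in two ways. It can dedicate a neuron to it, losing one copy, or it can tilt every copy slightly towards it. We prove that one of these two strategies is always essentially optimal, and we determine which.

Our contributions are as follows.

1. (Section 4.1) We prove the conjecture with $\gamma_0=1/3$ for all $k$, including uniqueness (Theorem 4.1). The lower bound holds for every function of $n$ linear features.
2. (Section 4.2) We show that the conjectured optimum is exactly correct up to $n=\gamma_*k-O(1)$ and incorrect from $n=\gamma_*k+O(1)$ on (Theorem 4.3).
3. (Section 4.2) We describe the optimal students above the threshold and compute the optimal error for all $n<k$ up to $O(1/k)$.

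## 2 Related Work

**Feature Averaging.** Frei et al. (2023) proved that gradient flow yields non-robust ReLU classifiers on nearly orthogonal clusters. Min and Vidal (2024) conjectured that the learned neurons are averages of cluster centers, and Li et al. (2025) proved this with the second layer fixed. Like Li et al., we assign a coefficient to each feature and prove that these coefficients are balanced. Their balance comes from training dynamics, while ours is an inequality for orthogonal projections.

**Teacher–Student Networks and Tensors.** Erf networks with orthonormal teachers are a standard model of feature learning (Saad and Solla, 1995). Writing the Gaussian loss as a sum of tensor approximation errors is also standard (Ge et al., 2018; Mondelli and Montanari, 2019). For quadratic activations, an Eckart–Young theorem describes narrow students (Arjevani et al., 2025). Zhou et al. (2021) match student neurons to teacher neurons when the loss is small. Our matching step uses Jennrich's simultaneous diagonalization (Harshman, 1970; Leurgans et al., 1993). Its usual robust versions assume well-conditioned factors (Bhaskara et al., 2014), and sharper bounds are known for orthogonal factors (Auddy and Yuan, 2020). Here the student's weights may be arbitrarily ill-conditioned.

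**Comparisons with Şimşek et al. (2023).** This is the closest work. It finds the global optimum for $n=1$. For $n>1$, it shows that assigning disjoint groups of teacher neurons to student neurons gives critical points, and it finds the best point in this finite family. It also observes "perturbed $n$-copy" solutions numerically. Our results go further in three ways. (1) We prove optimality among all students; we know of no earlier proof for any $2\le n<k$. (2) We find the range in which the conjectured formula holds. (3) We give an explicit form of perturbed-copy network and prove that the optimal students above the threshold are close to it.

## 3 Problem Setup

**Notations.** We write $[k]=\{1,\dots,k\}$, $\mathbf 1_S=\sum_{j\in S}e_j$ and $\mathbf 1=\mathbf 1_{[k]}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. All projections are orthogonal. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. Throughout, $1\le n<k\le d$ and
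$$\ell=k-n,\qquad m=k-n+1 .$$

### 3.1 Teacher and Students

Let $\sigma(t)=\operatorname{erf}(t/\sqrt2)$ and $x\sim\mathcal N(0,I_d)$. After a rotation, the unit-orthonormal teacher and the loss are
$$f^*(x)=\sum_{j=1}^k\sigma(x_j),\qquad \mathcal L(f)=\mathbb E\,(f(x)-f^*(x))^2 .$$

**Definition 3.1 (Students).** A *student* of width $n$ is a function $\sum_{i=1}^na_i\sigma(\langle w_i,x\rangle)$ with arbitrary $a_i\in\mathbb R$ and $w_i\in\mathbb R^d$. The infimum of the loss over such students is $\mathcal L^*(n,k)$. More generally, an *$n$-index model* is any square-integrable function $F(Wx)$ with $W\in\mathbb R^{n\times d}$.

### 3.2 Two Ways to Average

**Definition 3.2 (Copy-Average Network).** For a partition $[k]=S\cup J$ with $|S|=n-1$ and $|J|=m$, let
$$f_{\rm CA}(x)=\sum_{j\in S}\sigma(x_j)+m\,\sigma\!\left(\frac{\langle\mathbf 1_J,x\rangle}{\sqrt{m(2m-1)}}\right).$$

**Definition 3.3 (Shared-Average Network).** Suppose $\ell<n^2$. For $I\subset[k]$ with $|I|=n$, let $u=\frac1n\mathbf 1_{[k]\setminus I}$ and
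$$f_{\rm SA}(x)=\sum_{j\in I}\sigma\!\left(\frac{\langle e_j+u,x\rangle}{\sqrt{1-\|u\|^2}}\right).$$

**Conjecture 3.4 (Şimşek et al., 2023).** There is $\gamma_0>0$ such that $\mathcal L^*(n,k)=\mathcal L(f_{\rm CA})$ whenever $n<\gamma_0k$.

## 4 Main Results

### 4.1 The Optimal Narrow Student Provably Averages Features

**Theorem 4.1.** *Suppose $k\ge\min\{3n,\ 2n+3\sqrt n\}$. Every $n$-index model $f$ satisfies*
$$\mathcal L(f)\ \ge\ \frac m3-\frac{2m^2}{\pi}\arcsin\frac1{2m},$$
*with equality if and only if $f$ is almost surely equal to a copy-average network. In particular, Conjecture 3.4 holds with $\gamma_0=1/3$.*

**Remark 4.2.** The theorem covers every feed-forward network whose first hidden layer has width $n$. Biases, other activations and further layers cannot improve on the copy-average network in this range.

### 4.2 Sharing the Average Wins Beyond a Sharp Threshold

Define
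$$b=\frac{2\sqrt3-3}{\pi-3}=3.277\ldots,\qquad \gamma_*=\frac b{1+b}=0.7662\ldots$$

**Theorem 4.3.** *There is an absolute constant $C$ such that the following hold for all $1\le n<k\le d$.*

1. *The optimal error satisfies*
$$\left|\mathcal L^*(n,k)-\Big(\frac13-\frac1\pi\Big)\Big(k-n+\min\Big\{1,\ \frac{b(k-n)}n\Big\}\Big)\right|\le\frac Ck .$$
2. *If $n\le\gamma_*k-C$, the optimal students are exactly the copy-average networks.*
3. *If $n\ge\gamma_*k+C$, copy-average networks are not optimal. Optimal students exist, and each can be written as $\sum_{j\in I}a_j\sigma(\langle w_j,x\rangle)$, where $I\subset[k]$, $|I|=n$ and*
$$\sum_{j\in I}\Big(|a_j-1|^2+\big\|w_j-e_j-\tfrac1n\mathbf 1_{[k]\setminus I}\big\|^2\Big)\le\frac Ck .$$

The two terms in the minimum are the prices of a dedicated average and of a shared average.

## 5 Analysis of the Loss for Under-Parameterized Students

This section sets up the analysis and outlines the proofs. The appendices complete them.

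### 5.1 Deriving Feature Coefficients From the Loss

For $\|z\|<\sqrt2$, put $\sigma_z(x)=\sigma\big(\langle z,x\rangle/\sqrt{2-\|z\|^2}\big)$. Every neuron has this form, and $\sigma_{e_j}(x)=\sigma(x_j)$. For an independent standard normal $g$,
$$\sigma_z(x)=\mathbb E_g\operatorname{sgn}\big(\langle z,x\rangle+\sqrt{2-\|z\|^2}\,g\big).$$
Sheppard's arcsine formula for Gaussian signs gives the first identity below. Absorbing $\langle z-Pz,x\rangle$ into the independent noise gives the second, for any projection $P$:
$$\mathbb E[\sigma_z\sigma_{z'}]=\frac2\pi\arcsin\frac{\langle z,z'\rangle}2,\qquad \mathbb E[\sigma_z\mid Px]=\sigma_{Pz}.\tag{1}$$

Replacing $f$ by $\mathbb E[f\mid x_1,\dots,x_k]$ therefore preserves both classes in Definition 3.1. It strictly lowers the loss unless it leaves $f$ unchanged. **We assume $d=k$ from now on.**

Put $A=\pi/6-1/2$ and $\nu=1/(2A)>21$. For $|t|<2$, write
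$$\arcsin(t/2)=t/2+A\kappa(t),\qquad\kappa(t)=\sum_{p=3,5,7,\dots}c_pt^p .$$
Then $c_p>0$, $\sum_pc_p=1$, $\kappa'(1)=b$, and $|\kappa(t)|\le|t|^3$ for $|t|\le1$. Sums over $p$ always range over odd $p\ge3$. Define the *excess* $\mathcal E(f)$ by
$$\mathcal L(f)=\frac{2A}\pi\big(\ell+\mathcal E(f)\big),\qquad\text{where }\frac{2A}\pi=\frac13-\frac1\pi .$$

For a projection $P$, we call $\lambda_j=P_{jj}$ its *feature coefficients*, and we set
$$Q=\mathrm{Id}-P,\qquad q_j=1-\lambda_j,\qquad\delta=\|Q\mathbf 1\|,\qquad\varepsilon(P)=\sum_j\lambda_jq_j=\sum_{j\ne l}P_{jl}^2 .$$
If $P$ has rank $n$, let $\tau$ be the sum of the $n-1$ smallest $q_j$. Thus $\tau$ measures the failure to copy $n-1$ features, and $\delta$ the failure to contain the sum of all features.

**Lemma 5.1 (Feature Decomposition).** *Every projection satisfies $\sum_{j,l}P_{jl}^p\le\sum_j\lambda_j^{p-1}$ for odd $p\ge3$. If $P$ has rank $n$, $f$ is a function of $Px$, and $f_P=\sum_j\sigma_{Pe_j}$, then*
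$$\mathcal E(f)=\frac\pi{2A}\mathbb E(f-f_P)^2+\nu\delta^2+n-\sum_{j,l}\kappa(P_{jl}).$$

*Proof.* We have $|P_{jl}|^{p-2}\le(\lambda_j\lambda_l)^{(p-2)/2}\le(\lambda_j^{p-2}+\lambda_l^{p-2})/2$. Multiply by $P_{jl}^2$ and sum, using $\sum_lP_{jl}^2=\lambda_j$.

By (1), $f_P=\mathbb E[f^*\mid Px]$. Hence $\mathcal L(f)=\mathbb E(f-f_P)^2+\mathbb E(f^*)^2-\mathbb Ef_P^2$. Evaluate the last two terms using (1) and $\sum_{j,l}P_{jl}=k-\delta^2$. ∎

If $\tau=\delta=0$, the range of $P$ is spanned by $\mathbf 1$ and $n-1$ coordinate vectors, and $f_P$ is a copy-average network. Its excess is therefore
$$\mathcal E_{\rm CA}=1-m^2\kappa(1/m)\in[1-1/m,\,1),\tag{2}$$
which corresponds to the loss displayed in Theorem 4.1.

### 5.2 Two Key Techniques about Balance and Matching

**Key Technique 1: Balancing the Feature Coefficients.** The copy-average projection has $n-1$ coefficients equal to $1$ and $m$ equal to $1/m$. A competitor could gain by making the last $m$ coefficients unequal. Lemma B.1 shows that this gain is smaller than its cost in $\tau$ and $\delta$. This proves Theorem 4.1. It also gives exact optimality among models with small $\tau$, provided $n/m$ is bounded and $k$ is large.

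**Key Technique 2: Matching Neurons to Features.** An argument that treats all $n$-index models cannot reach $\gamma_*$. For $n\ge k/3$, let $P$ project onto $\operatorname{span}\{\mathbf 1,\ e_i-e_j:i,j\le n\}$. Lemma 5.1 gives $\mathcal E(f_P)=b\ell/k+O(1/k)$, which for large $k$ beats (2) once $n/k$ exceeds $1-1/b\approx0.695$. We must therefore use that a student has only $n$ neurons. We show that if $\tau$ is not small, then a signed sum of slices of the student's tensors is well-conditioned (Lemmas C.3 and C.4). Simultaneous diagonalization then matches almost every neuron to a feature.

### 5.3 Proof Sketch of Theorem 4.3

Write $\Gamma=b\ell/n$, and consider a student at least as good as both $f_{\rm CA}$ and $f_{\rm SA}$.

**Step 1: Matching most neurons.** Either the student is a copy-average network, or all but $O(\sqrt k)$ of its neurons are close to distinct features.

**Step 2: Pricing the average.** Suppose the span of the unmatched neurons captures a fraction $\beta$ of the squared norm of the remaining features' average. The unmatched neurons then pay at least $2\beta-\beta^2$, and the matched neurons pay at least $(1-\beta)\Gamma$ to supply the rest, up to $o(1)$.

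**Step 3: Reducing to two local problems.** The total is strictly concave in $\beta$, so $\beta$ is close to $0$ or $1$. Near $1$, Key Technique 1 applies. Near $0$, a second-order expansion gives excess at least $\Gamma-O(1/k)$. The threshold is the solution of $\Gamma=1$.

## 6 Conclusion

For an orthonormal erf teacher, feature averaging is a property of the globally optimal narrow student. Below the ratio $\gamma_*$ one neuron holds the average, and above it all neurons share the average. We have not computed the constant in Theorem 4.3, so for a specific small pair $(n,k)$ the explicit guarantee is Theorem 4.1. Other teacher activations, and the convergence of gradient descent to these optima, remain open.

## References

- Y. Arjevani, J. Bruna, J. Kileel, E. Polak, M. Trager. Geometry and optimization of shallow polynomial networks. arXiv:2501.06074, 2025.
- A. Auddy, M. Yuan. Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024, 2020.
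- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.
- S. Frei, G. Vardi, P. Bartlett, N. Srebro. The double-edged sword of implicit bias: generalization vs. robustness in ReLU networks. *NeurIPS*, 2023.
- R. Ge, J. Lee, T. Ma. Learning one-hidden-layer neural networks with landscape design. *ICLR*, 2018.
- R. Harshman. Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*, 1970.
- S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.*, 1993.
- B. Li, Z. Pan, K. Lyu, J. Li. Feature averaging: an implicit bias of gradient descent leading to non-robustness in neural networks. *ICLR*, 2025. arXiv:2410.10322.
- H. Min, R. Vidal. Can implicit bias imply adversarial robustness? *ICML*, 2024.
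- M. Mondelli, A. Montanari. On the connection between learning two-layer neural networks and tensor decomposition. *AISTATS*, 2019.
- D. Saad, S. Solla. On-line learning in soft committee machines. *Phys. Rev. E*, 1995.
- B. Şimşek, A. Bendjeddou, W. Gerstner, J. Brea. Should under-parameterized student networks copy or average teacher weights? *NeurIPS*, 2023. arXiv:2311.01644.
- M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. *COLT*, 2021.

## A Preliminary Properties

**Lemma A.1 (Rounding).** *If $P$ has rank $r$ and $I$ indexes its $r$ largest coefficients, then $\sum_{j\in I}q_j=\sum_{j\notin I}\lambda_j\le\varepsilon(P)$.*

*Proof.* The equality restates $\operatorname{tr}P=r$. Choose $t\in[0,1]$ with $\lambda_j\ge t$ on $I$ and $\lambda_j\le t$ off $I$. Then $\varepsilon(P)\ge t\sum_{j\in I}q_j+(1-t)\sum_{j\notin I}\lambda_j$. ∎

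Let $\phi(z)=\bigoplus_p\sqrt{c_p}\,z^{\otimes p}$, so that $\langle\phi(z),\phi(z')\rangle=\kappa(\langle z,z'\rangle)$. For a student $g=\sum_{i=1}^sa_i\sigma_{z_i}$ of any width $s\ge0$, define
$$T_1=\sum_ia_iz_i,\quad T_p=\sum_ia_iz_i^{\otimes p},\quad T=\sum_ia_i\phi(z_i),\quad D_p=\sum_{j=1}^ke_j^{\otimes p},\quad D=\sum_{j=1}^k\phi(e_j).$$
Its *nonlinear excess* is
$$H(g)=\|T-D\|^2-(k-s)=\|T\|^2-2\langle T,D\rangle+s .\tag{3}$$
A *sign change* $(a_i,z_i)\mapsto(-a_i,-z_i)$ affects neither $g$ nor these quantities. For width $n$, (1) gives
$$\mathcal E(f)=\nu\|T_1-\mathbf 1\|^2+H(f).\tag{4}$$

**Lemma A.2.** *If $\mathcal E(f)<1$, the vectors $z_i$ of the student $f$ are linearly independent. For any student with independent $z_i$, let $P$ project onto their span, and put $\hat D=\sum_j\phi(Pe_j)$ and $\hat D_p=\sum_j(Pe_j)^{\otimes p}$. Then:*

1. *$H\ge\|T-\hat D\|^2+\varepsilon(P)$.*
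2. *$|\langle\phi(z),T\rangle|\le(1+\sqrt H)\|Pz\|^3$ whenever $\|Pz\|\le1$.*
3. *As a multilinear form, $T_p$ has operator norm at most $1+\sqrt{H/c_p}$.*

*Proof.* Let $P$ be any projection, of rank $r$, whose range contains all $z_i$. In each degree, $P^{\otimes p}$ fixes $T_p$ and maps $D_p$ to $\hat D_p$. Lemma 5.1 gives $\|\hat D\|^2\le\sum_j\lambda_j^2=r-\varepsilon(P)$. Hence
$$\|T-D\|^2\ge\|T-\hat D\|^2+k-r+\varepsilon(P).$$
If $r<n$, this forces $\mathcal E(f)\ge1$. If $r$ equals the width, it is item 1.

For item 2, replace $z$ by $Pz$ and split $T=\hat D+(T-\hat D)$. We have $|\langle\phi(Pz),\hat D\rangle|\le\sum_j|(Pz)_j|^3\le\|Pz\|^3$ and $\|\phi(Pz)\|\le\|Pz\|^3$. The same splitting gives item 3, since $\hat D_p$ has operator norm at most $1$. ∎

## B Proof for Section 4: Copy-Average Regime

Let $P$ have rank $n$. Put $\mu=1-1/m\ge1/2$ and
$$\Phi=\sum_j\lambda_j^2-\Big(n-1+\frac1m\Big).$$

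**Lemma B.1 (Coefficient Balance).** *For every $B>0$ there are $\tau_B>0$ and $k_B$ with the following property. Suppose that either*

- *(i) $k\ge\min\{3n,\ 2n+3\sqrt n\}$, or*
- *(ii) $n\le Bm$, $k\ge k_B$, $\tau\le\tau_B$ and $\delta\le1$.*

*Then $\tau=\delta=0$ or $\Phi<8\mu\delta^2$.*

*Proof.* Let $S$ index the $n-1$ largest coefficients, and let $J=[k]\setminus S$. For $l\in J$, put $\Delta_l=\lambda_l-1/m$, and set
$$\bar\Delta=\max_{l\in J}\Delta_l,\qquad V=\sum_{l\in J}\Delta_l^2 .$$
Since $\operatorname{tr}P=n$, we have $\sum_J\Delta_l=\tau$, so $0\le\bar\Delta\le\mu$. Also $q_j\le\mu-\bar\Delta$ for $j\in S$. Expanding the squares gives
$$\Phi=\sum_{j\in S}q_j^2+V-2\mu\tau\le V-(\mu+\bar\Delta)\tau .$$
Assume $\chi:=\tau+4\delta^2>0$. It suffices to prove
$$V<(\mu+\bar\Delta)\chi.\tag{5}$$

**Step 1: Comparing each feature with the average.** Put
$$y=Q\mathbf 1_J/m,\qquad\omega=m\|y\|^2,\qquad h_l=\|P(e_l-\mathbf 1_J/m)\|^2\ge0 .$$
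Then $h_l=\mu-\|Qe_l-y\|^2$. Since $\sum_Jq_l=m-1-\tau$, it follows that
$$\sum_{l\in J}h_l=\tau+\omega,\qquad\Delta_l=h_l-2\langle Qe_l-y,y\rangle-\|y\|^2 .$$
The numbers $\langle Qe_l-y,y\rangle$ are the coordinates $y_l$, $l\in J$, minus their mean. Their squares therefore sum to at most $\|y\|^2=\omega/m$. Multiply the last identity by $\Delta_l$, sum over $J$, and apply Cauchy–Schwarz:
$$V\le\sum_{l\in J}\Delta_lh_l+2\sqrt{V\omega/m}.\tag{6}$$
Moreover, $Q\mathbf 1_J=Q\mathbf 1-\sum_{j\in S}Qe_j$, so
$$\omega\le\big(\delta+\sqrt{(n-1)\tau}\big)^2/m .\tag{7}$$

**Step 2: Case (i).** Let $\rho=(n-3/4)/m<1$. By (7) and Cauchy–Schwarz, $\omega\le\rho\chi$. Hence (6) gives
$$V\le\bar\Delta(1+\rho)\chi+2\sqrt{V\rho\chi/m}.$$
Suppose (5) fails. Then $V>0$ and $\chi\le V/(\mu+\bar\Delta)$. Substituting, we get
$$\mu(1-\rho)\le\mu-\rho\bar\Delta\le2\sqrt{\rho(\mu+\bar\Delta)/m}\le2\sqrt{2\rho\mu/m}.$$
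Squaring and rearranging,
$$(m-n+3/4)^2\le(8n-6)\frac m{m-1}.\tag{8}$$
If $k\ge3n$, then $m\ge2n+1$, and (8) contradicts
$$2n(n+7/4)^2-(8n-6)(2n+1)=2n(n-9/4)^2+6>0 .$$
If $k\ge2n+3\sqrt n$, the left side of (8) exceeds $(3\sqrt n+1)^2>9n+6$. The right side is at most $(8n-6)(n+1)/n<8n+2$, again a contradiction.

**Step 3: Case (ii).** We have $\sum_J\Delta_lh_l\le\sqrt V(\tau+\omega)$, so (6) gives $V\le2(\tau+\omega)^2+8\omega/m$. By (7), $\omega\le2B\tau+2\delta^2/m$. Thus $\tau+\omega$ is at most both $(1+2B)\chi$ and $(1+2B)\tau_B+2/m$. Consequently
$$V\le(1+2B)\big(2(1+2B)\tau_B+12/m\big)\chi .$$
Since $m\ge k/(1+B)$, this is less than $\chi/2$ when $\tau_B$ is small and $k_B$ is large. ∎

**Lemma B.2.** *Suppose $P$ satisfies (i) or (ii), and $f$ is a function of $Px$ with $\mathcal E(f)\le\mathcal E_{\rm CA}$. Then $f$ is a copy-average network.*

*Proof.* Put $\psi(t)=\sum_pc_pt^{p-1}$ and $a=1/m$. For integers $r\ge2$,
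$$t^r-a^r-ra^{r-1}(t-a)=(t-a)^2g_r(t),\qquad g_r(t)=\sum_{i=0}^{r-2}(i+1)a^it^{r-2-i}.$$
On $[0,1]$ we have $g_r(t)\le g_r(1)\le\mu^{-2}$. With $\Lambda=\sum_pc_pg_{p-1}(1)\in(0,\mu^{-2}]$, it follows that
$$\psi(t)\le\psi(a)+\psi'(a)(t-a)+\Lambda(t-a)^2\qquad(0\le t\le1),$$
with equality at $t=a$ and $t=1$.

Sum this over the $\lambda_j$, and compare with the list of $n-1$ ones and $m$ copies of $a$. Both lists have length $k$ and sum $n$, so
$$\sum_j\psi(\lambda_j)\le n-1+m^2\kappa(1/m)+\Lambda\Phi .$$
Lemma 5.1 and (2) now give
$$\mathcal E(f)-\mathcal E_{\rm CA}\ge\frac\pi{2A}\mathbb E(f-f_P)^2+\nu\delta^2-\Lambda\Phi .$$
If $\Phi<8\mu\delta^2$, then $\Lambda\Phi<16\delta^2\le\nu\delta^2$ and the right side is positive. By Lemma B.1 we must therefore have $\tau=\delta=0$. Then $\Phi=0$, so $f=f_P$, which is a copy-average network. ∎

**Proof of Theorem 4.1.** Every $n$-index model is a function of $Px$ for some projection $P$ of rank $n$. Apply case (i) of Lemma B.2. ∎

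## C Proof for Section 4: The Sharp Threshold

Recall that $\Gamma=b\ell/n$.

### C.1 Students Whose Neurons Are Close to Features

Consider $g=\sum_{j\in G}a_j\sigma_{z_j}$, with neurons indexed by a set $G\subset[k]$. Define
$$\begin{gathered}y_j=z_j-e_j,\qquad\rho_j=|a_j-1|+\|y_j\|,\qquad\alpha_j=\langle z_j,e_j\rangle,\\ \vartheta_j=|a_j-1|+|\alpha_j-1|,\qquad v_j=a_j(z_j-\alpha_je_j).\end{gathered}$$

**Lemma C.1.** *If every $\rho_j$ is below a small absolute constant, then*
$$H(g)=\sum_{j\in G}\|a_j\phi(z_j)-\phi(e_j)\|^2+O\Big(\sum_j\|y_j\|_3^3+\Big(\sum_j\|y_j\|^3\Big)^2\Big),\tag{9}$$
$$\|a_j\phi(z_j)-\phi(e_j)\|^2\ge c\,\vartheta_j^2+(b-C\vartheta_j)\|v_j\|^2 .\tag{10}$$

*Proof.* By (3), the error in (9) equals
$$\sum_{j\ne l\in G}a_ja_l\kappa(\langle z_j,z_l\rangle)-2\sum_{j\in G}\ \sum_{l\in[k]\setminus\{j\}}a_j\kappa\big((y_j)_l\big).$$
Now use $|\kappa(t)|\le|t|^3$ and $\langle z_j,z_l\rangle=(y_j)_l+(y_l)_j+\langle y_j,y_l\rangle$.

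For (10), keep only the tensor components with at most one factor orthogonal to $e_j$. They contribute
$$\sum_pc_p(a_j\alpha_j^p-1)^2+\kappa'(\alpha_j^2)\|v_j\|^2 .$$
The map $(a,\alpha)\mapsto(a\alpha^3,a\alpha^5)$ has an invertible Jacobian at $(1,1)$, so the first term is at least $c\vartheta_j^2$. Finally, $\kappa'(\alpha_j^2)\ge b-C\vartheta_j$. ∎

Call a student of width $n$ *matched* if, after sign changes, its neurons can be indexed by a set $I\subset[k]$ so that $\sum_{j\in I}\rho_j^3\le\theta_0$. The absolute constant $\theta_0>0$ is fixed by the next lemma.

**Lemma C.2.** *There are absolute constants $\theta_0,c,C_0$ such that, for all large $k$ and $k/3<n<k$, we have $|\mathcal E(f_{\rm SA})-\Gamma|\le C_0/k$. Moreover, with $u=\frac1n\mathbf 1_{[k]\setminus I}$, every matched student satisfies*
$$\mathcal E(f)\ge\Gamma-\frac{C_0}k+c\sum_{j\in I}\big(|a_j-1|^2+\|z_j-e_j-u\|^2\big).$$

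*Proof.* We have $\|u\|^2=\ell/n^2=O(1/k)$, $n\|u\|_3^3=O(1/k)$ and $n\|u\|^3=O(k^{-1/2})$.

For $f_{\rm SA}$, we have $a_j=1$, $y_j=u$ and $T_1=\mathbf 1$. By (4) and (9),
$$\mathcal E(f_{\rm SA})=n\big(\kappa(1+\|u\|^2)-1\big)+O(1/k)=\Gamma+O(1/k).$$

For a matched student, put $W=\sum_j(\vartheta_j^2+\|v_j-u\|^2)$ and $\theta=\theta_0^{1/3}+k^{-1/2}$. The identity
$$y_j-u=(\alpha_j-1)e_j+(v_j-u)/a_j+(1/a_j-1)u$$
shows that $\sum_j(|a_j-1|^2+\|y_j-u\|^2)\le CW$. Hence $\sum_j\|y_j-u\|^3\le C\theta W$. This sum of cubes is also $O(1)$, by the definition of matching. The error in (9) is therefore $O(1/k+\theta W)$.

In (10), we bound
$$C\vartheta_j\|v_j\|^2\le2C\vartheta_j\|v_j-u\|^2+2C\vartheta_j\|u\|^2\le O(\theta)\|v_j-u\|^2+\tfrac c2\vartheta_j^2+O(k^{-2}).$$
Together with (4), these estimates give
$$\mathcal E(f)\ge\frac c2\sum_j\vartheta_j^2+b\sum_j\|v_j\|^2+\nu\|T_1-\mathbf 1\|^2-O(1/k+\theta W).$$
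Since $u$ vanishes on $I$, we have $\langle u,\sum_jv_j\rangle=\langle u,T_1\rangle=\ell/n+\langle u,T_1-\mathbf 1\rangle$. Thus
$$\sum_j\|v_j\|^2=\sum_j\|v_j-u\|^2+\frac\ell n+2\langle u,T_1-\mathbf 1\rangle .$$
Also $2b\langle u,T_1-\mathbf 1\rangle+\nu\|T_1-\mathbf 1\|^2\ge-b^2\|u\|^2/\nu=-O(1/k)$. We conclude that $\mathcal E(f)\ge\Gamma-O(1/k)+(c-O(\theta))W$. Take $\theta_0$ small and $k$ large. ∎

### C.2 Matching Neurons to Features

In this subsection, the student has any width $1\le n<k$ and linearly independent $z_i$. Let $P$ project onto their span $U$. Define
$$M_{pj}=T_p(\cdot,\cdot,e_j,\dots,e_j),\qquad M_j=\sum_pc_pM_{pj},\qquad H_0=\sum_{j=1}^k\|M_j-e_je_j^\top\|^2-\ell .$$
Each $M_j$ is a linear combination of the matrices $z_iz_i^\top$.

**Lemma C.3.** *We have $H_0\le H$. If $H\le1$, then $\tau\le C(H-H_0)$.*

*Proof.* Since $\sum_pc_p=1$,
$$\sum_pc_p\|M_{pj}-e_je_j^\top\|^2=\|M_j-e_je_j^\top\|^2+\sum_pc_p\|M_{pj}-M_j\|^2 .$$
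The sum $\sum_j\|M_{pj}-e_je_j^\top\|^2$ counts the squared entries of $T_p-D_p$ whose last $p-2$ indices agree.

For $p=5$, the omitted entries carry at least $3/10$ of the squared norm of the off-diagonal part of $T_5$. Indeed, $T_5$ is symmetric, and a uniformly random permutation moves two given positions with unequal indices into the last three positions with probability $3/10$.

Put $t_j=(M_j)_{jj}=\langle\phi(e_j),T\rangle$. Keeping these omitted entries and the $(j,j)$ entries of $M_{5j}-M_j$, we obtain
$$H-H_0\ge\frac{3c_5}{10}\Big\|T_5-\sum_jt_je_j^{\otimes5}\Big\|^2\ge\frac{3c_5}{10}\sum_jt_j^2q_j .$$
For the second inequality, apply $Q$ to the first tensor factor, which annihilates $T_5$.

Now assume $H\le1$. Let $K=\{j:t_j>2^{-11}\}$ and $q_K=\sum_{j\in K}q_j$. Then $q_K\le C(H-H_0)$, so it suffices to show $\tau\le q_K$. By Lemmas A.1 and A.2, $\tau\le1$, so we may assume $q_K\le1$.

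Lemma A.2 gives $t_j\le2\lambda_j^{3/2}$. For $j\notin K$, it follows that $t_j\le(2^{-11})^{1/3}(2\lambda_j^{3/2})^{2/3}=\lambda_j/8$. Since $\sum_j(1-t_j)^2\le\ell+H_0\le\ell+1$,
$$n-1\le\sum_j(2t_j-t_j^2)\le|K|+\frac14\sum_{j\notin K}\lambda_j=|K|+\frac{n-|K|+q_K}4 .$$
Thus $n-|K|\le5/3$. So $|K|\ge n-1$, and $\tau\le q_K$. ∎

**Lemma C.4 (Matching).** *Let $\eta\in(0,1)$, and allow constants to depend on $\eta$. Suppose $H\le1$ and $H_0\le1-\eta$. There are a set $I\subset[k]$ of size $n$ and numbers $r_j\ge0$ with $\sum_{j\in I}r_j^2\le CH$ such that the following holds. To the indices $j\in I$ with $r_j\le c$ one can assign distinct neurons $i=i(j)$ which, after sign changes, satisfy*
$$|a_i-1|+\|z_i-e_j\|+\|P_{-i}e_j\|\le Cr_j .$$
*Here $P_{-i}$ projects onto $\operatorname{span}\{z_{i'}:i'\ne i\}$.*

*Proof.* **Step 1: A well-conditioned slice.** By averaging over independent uniform signs, we can choose $\xi\in\{\pm1\}^k$ such that $M=\sum_j\xi_jM_j$ and $\Xi=\operatorname{diag}(\xi)$ satisfy
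$$\|M-\Xi\|^2\le\ell+H_0 .$$
The matrix $M$ is symmetric and vanishes on $U^\perp$, which has dimension $\ell$. A unit eigenvector $v$ with eigenvalue $\omega$ has $\|(M-\Xi)v\|\ge\big|1-|\omega|\big|$. Summing over an orthonormal eigenbasis shows that each eigenvalue on $U$ satisfies $(1-|\omega|)^2\le1-\eta$. Hence the pseudoinverse satisfies $M^+M=P$ and $\|M^+\|_{\rm op}\le2/\eta$.

**Step 2: Local errors.** Let $I$ index the $n$ largest $\lambda_j$, and define
$$r_j^2=q_j+\|M_j-e_je_j^\top\|^2+\|(M-\Xi)e_j\|^2+\sum_{p\in\{3,5\}}\big(\langle T_p,e_j^{\otimes p}\rangle-1\big)^2 .$$
By Lemmas A.1 and A.2, $\sum_{j\in I}q_j\le H$ and $\sum_{j\notin I}q_j\ge\ell-H$.

The second and third terms are each at least $q_j$, because $M_je_j$ and $Me_j$ lie in $U$. Each has total at most $\ell+H$ over $[k]$, and hence at most $2H$ over $I$.

For the last term, note that $|\langle\hat D_p,e_j^{\otimes p}\rangle-1|=|\sum_lP_{jl}^p-1|\le(p+1)q_j$ and $\|T_p-\hat D_p\|^2\le H/c_p$. Altogether, $\sum_{j\in I}r_j^2\le CH$.

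**Step 3: Recovering a direction.** Fix $j\in I$ with $r_j\le c$. Since $\xi_je_j=Me_j-(M-\Xi)e_j$ and $\|Pe_j-e_j\|\le r_j$, we have $\|\xi_jM^+e_j-e_j\|\le Cr_j$. Therefore $N=\xi_jM_jM^+$ satisfies
$$\|N-e_je_j^\top\|_{\rm op}\le Cr_j\le1/4 .\tag{11}$$

Let $Z$ have columns $z_i$. Then $M=Z\Lambda Z^\top$ and $M_j=Z\Lambda_jZ^\top$, with $\Lambda,\Lambda_j$ diagonal and $\Lambda$ invertible. Consequently
$$N=\xi_jZ\Lambda_j\Lambda^{-1}Z^+=\sum_i\omega_iz_i(z_i^*)^\top,$$
where the $\omega_i$ are real and $(z_i^*)$ is the dual basis in $U$.

Along the segment from the symmetric matrix $e_je_j^\top$ to $N$, all eigenvalues stay within $1/4$ of $\{0,1\}$, by the Bauer–Fike theorem. By continuity of eigenvalues, some $\omega_i$ is at least $3/4$. We have $Nz_i=\omega_iz_i$ and $N^\top z_i^*=\omega_iz_i^*$. So by (11), both $z_i/\|z_i\|$ and $z_i^*/\|z_i^*\|$ lie within $Cr_j$ of $\pm e_j$.

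Choose $\zeta=\pm z_i^*/\|z_i^*\|$ with $\|\zeta-e_j\|\le Cr_j$. Since $P_{-i}\zeta=0$, we get $\|P_{-i}e_j\|\le Cr_j$.

**Step 4: Recovering the scale.** Change the sign of neuron $i$ if necessary, so that $\langle z_i,\zeta\rangle>0$. The vector $\zeta$ is orthogonal to all other neurons. By item 3 of Lemma A.2, for $p=3,5$,
$$a_i\langle z_i,\zeta\rangle^p=\langle T_p,\zeta^{\otimes p}\rangle=\langle T_p,e_j^{\otimes p}\rangle+O(r_j)=1+O(r_j).$$
Taking the ratio gives $\langle z_i,\zeta\rangle=1+O(r_j)$, and then $a_i=1+O(r_j)$. With Step 3, this yields $\|z_i-e_j\|\le Cr_j$. For small $c$, no neuron is assigned to two indices. ∎

### C.3 Only Two Regimes Can Be Optimal

**Proposition C.5.** *For all sufficiently large $k$ and all $k/3<n<k$, every student with $\mathcal E(f)\le\min\{\mathcal E_{\rm CA},\mathcal E(f_{\rm SA})\}$ is a copy-average network or is matched.*

*Proof.* Suppose there is a sequence of counterexamples with $k\to\infty$. We pass to subsequences freely, and constants in this proof may depend on the sequence. By (2), (4) and Lemmas A.2 and C.2, the $z_i$ are independent and
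$$H(f)<1,\qquad H(f)\le\min\{1,\Gamma\}+o(1),\qquad\|T_1-\mathbf 1\|\le1 .\tag{12}$$
Let $P$ project onto their span. Since $T_1$ lies in this span, $\delta\le1$.

**Step 1: Matching most neurons.** If $\ell/k\to0$, then $H(f)\to0$. Lemma C.4 with $\eta=1/2$ then shows that $f$ is eventually matched. So we may assume $\ell\ge ck$, and hence $n\le Bm$ for a fixed $B$.

Since $f$ is not a copy-average network, case (ii) of Lemma B.2 gives
$$\tau>\tau_B .\tag{13}$$
By Lemma C.3, $H_0\le1-\eta$ for a fixed $\eta>0$. Apply Lemma C.4, let $G=\{j\in I:r_j\le k^{-1/4}\}$, and index the corresponding neurons by $G$. Write $f=f_G+f_E$, where $f_E$ consists of the other $s=n-|G|$ neurons. Then $s=O(\sqrt k)$. Let $P_E$ project onto the span of these $s$ neurons. For $j\in G$,
$$\rho_j+\|P_Ee_j\|+\|P_Ez_j\|\le Cr_j,\qquad\text{and}\qquad\sum_{j\in G}r_j^2=O(1),\quad\sum_{j\in G}r_j^3=o(1).\tag{14}$$

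**Step 2: Splitting the excess.** Let $T_G,T_E$ be the tensors $T$ of the two parts. By (3),
$$H(f)=H(f_G)+H(f_E)+2\langle T_G,T_E\rangle .$$
Lemma C.1 and (14) give $H(f_G)\ge b\sum_G\|v_j\|^2-o(1)$. Item 2 of Lemma A.2, applied to $f_E$, gives $|\langle T_G,T_E\rangle|\le o(1)\big(1+\sqrt{H(f_E)}\big)$. Since $H(f)<1$, it follows first that $H(f_E)=O(1)$, and then that
$$H(f)\ge b\sum_{j\in G}\|v_j\|^2+H(f_E)-o(1).\tag{15}$$

**Step 3: Pricing the average.** Let $R=[k]\setminus G$, so that $|R|\ge\ell\ge ck$. Put
$$w=\mathbf 1_R/\sqrt{|R|},\qquad\beta=\|P_Ew\|^2\in[0,1].$$
Up to a vector in the range of $P_E$, the difference $T_1-\mathbf 1$ equals
$$\sum_{j\in G}v_j+\sum_{j\in G}(a_j\alpha_j-1)e_j-\mathbf 1_R .$$
The middle sum has norm $O(1)$ by (14). Applying $\mathrm{Id}-P_E$ and using (12), we obtain
$$\sqrt{\ell(1-\beta)}\le\Big\|\sum_{j\in G}v_j\Big\|+O(1)\le\Big(n\sum_{j\in G}\|v_j\|^2\Big)^{1/2}+O(1).$$
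Hence
$$b\sum_{j\in G}\|v_j\|^2\ge(1-\beta)\Gamma-o(1).\tag{16}$$

Next, let $Y$ be $P_E$ with its diagonal set to zero. Then $\|Yw-P_Ew\|^2\le s/|R|=o(1)$. Write $Y$ in an orthonormal basis starting with $w$, and keep only its first row and column. This gives
$$H(f_E)\ge\varepsilon(P_E)=\|Y\|^2\ge2\|Yw\|^2-\langle w,Yw\rangle^2=2\beta-\beta^2-o(1).\tag{17}$$
Combining (12) with (15)–(17),
$$\min\{1,\Gamma\}+o(1)\ge\big[(1-\beta)\Gamma+\beta\big]+\beta(1-\beta).$$
The bracket is at least $\min\{1,\Gamma\}$. So, along a subsequence, $\beta\to0$ or $\beta\to1$.

**Step 4: The case $\beta\to0$.** By (12), (15) and (16), $H(f_E)\to0$. If $s\ge1$, apply Lemma C.4 to $f_E$ with $\eta=1/2$. It assigns all neurons of $f_E$ to distinct features, with total squared error $o(1)$. These features satisfy $\|P_Ee_j\|=1-o(1)$, so by (14) they lie outside $G$. Together with (14), this shows that $f$ is eventually matched, which is a contradiction. If $s=0$, (14) alone gives the same conclusion.

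**Step 5: The case $\beta\to1$.** By (12), (15) and (17), we have $\varepsilon(P_E)\to1$ and $\sum_G\|v_j\|^2\to0$. The vector $e_j+v_j/(a_j\alpha_j)$ is a multiple of $z_j$, so it lies in the range of $P$. Hence $\sum_{j\in G}q_j\to0$.

Let $w'=P_Ew/\sqrt\beta$. Then $\|w'-w\|\to0$, and $P'=P_E-w'w'^\top$ is a projection of rank $s-1$. Moreover,
$$\sum_j(P_E)_{jj}(w'_j)^2\le2s/|R|+2\|w'-w\|^2=o(1).$$
Therefore
$$\varepsilon(P')=s-1-\sum_j\big((P_E)_{jj}-(w'_j)^2\big)^2\le\varepsilon(P_E)-1+o(1)=o(1).$$
By Lemma A.1, there are $s-1$ indices with $\sum(1-P'_{jj})=o(1)$. Since $P'\preceq P_E\preceq P$, these indices lie outside $G$ by (14), and they satisfy $\sum q_j=o(1)$. Adding them to $G$ gives $n-1$ indices. So $\tau\to0$, contradicting (13). ∎

### C.4 Proof of Theorem 4.3

Fix $k_0>4C_0$ such that Lemma C.2 and Proposition C.5 hold for $k\ge k_0$.

For $k<k_0$, the optimal excess lies in $[0,1)$. Taking $C\ge k_0$ then gives item 1 and makes items 2 and 3 vacuous. For $n\le k/3$, we have $\Gamma\ge1$ and $m\ge2k/3$, so the theorem follows from Theorem 4.1 and (2).

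Now let $k\ge k_0$ and $n>k/3$. We use two facts. First,
$$\Gamma-1=(1+b)\,\frac{\gamma_*k-n}n .\tag{18}$$
Second, $\Gamma\ge1/4$ implies $m\ge k/(12b)$, so by (2),
$$\mathcal E_{\rm CA}\ge\tfrac12\ \text{ always},\qquad\mathcal E_{\rm CA}\ge1-\frac{12b}k\ \text{ if }\Gamma\ge\tfrac14 .\tag{19}$$

**Item 1.** By Proposition C.5 and Lemma C.2, the infimum of the excess is $\min\{\mathcal E_{\rm CA},\Gamma\}+O(1/k)$. By (2) and (19), this equals $\min\{1,\Gamma\}+O(1/k)$.

**Item 2.** Suppose $n\le\gamma_*k-C$ with $C\ge C_0$. By (18), $\Gamma\ge1+C_0/k$. By Lemma C.2, $f_{\rm SA}$ and all matched students have excess at least $1>\mathcal E_{\rm CA}$. Proposition C.5 then shows that every student with excess at most $\mathcal E_{\rm CA}$ is a copy-average network.

**Item 3.** Suppose $n\ge\gamma_*k+C$ with $C>C_0+12b$. By (18), $\Gamma\le1-C/k$. With (19), this gives
$$\mathcal E(f_{\rm SA})\le\Gamma+C_0/k<\mathcal E_{\rm CA}.$$
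So copy-average networks are not optimal, and by Proposition C.5 every student at least as good as $f_{\rm SA}$ is matched. The parameters of matched students form a compact set on which $\|z_j\|<\sqrt2$. Hence the minimum is attained.

By Lemma C.2, every minimizer satisfies
$$\sum_{j\in I}\big(|a_j-1|^2+\|z_j-e_j-u\|^2\big)=O(1/k).$$
Finally, the map $z\mapsto w=z/\sqrt{2-\|z\|^2}$ is Lipschitz in a neighborhood of the unit ball, and it moves $e_j+u$ by $O(1/k)$. The same bound therefore holds with $w_j$ in place of $z_j$. ∎
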